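# Exact Error Floors of Soft Q-Learning: Branching Random Walk Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step size, soft Q-learning misses the optimal Q-function for two reasons: the samples are noisy, and the maximum has been softened. Existing bounds add the two errors. We ask whether they really add for the log-sum-exp operator, which lies above the maximum, and whether they cancel for the Boltzmann operator, which lies below it. In the worst case, neither happens. For acyclic Markov decision processes, we determine the long-horizon worst-case error floor of both algorithms exactly, for every step size, temperature and number of actions. Both floors freeze: beyond a finite inverse temperature, they equal the floor of ordinary Q-learning. Moreover, the Boltzmann operator leaves the worst-case overestimation of Q-learning unchanged at every temperature. For sub-Gaussian noise, allowing cycles changes these values by a factor of at most $\sqrt2$.

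## I. INTRODUCTION

Soft Q-learning replaces the maximum in the Q-learning update by a smooth operator with inverse temperature $\beta$. Jeong and Lee [1] bound the distance from its iterates to the optimal Q-function $Q^*$, for the log-sum-exp (LSE) and Boltzmann operators. Each of their bounds retains a noise term of order $\sqrt\alpha$, where $\alpha$ is the step size, plus a softening term of order $1/\beta$.

These errors have signs. Noise makes Q-learning overestimate [2], the LSE operator pushes the iterates further up, and the Boltzmann operator pulls them down. One might therefore expect the errors to add in the first algorithm and to cancel, at a well-chosen $\beta$, in the second. This paper determines how they actually combine.

Suppose that there are $m$ actions and that the Bellman noise is $\sigma$-sub-Gaussian. Put $v=\alpha\sigma^2/(2-\alpha)$ and $\beta_c=\sqrt{2\ln m/v}$. As the discount factor $\gamma$ tends to one, $(1-\gamma)$ times the worst long-run error on acyclic problems converges to the following values.

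| Algorithm | Error floor |
|---|---|
| Q-learning | $\sqrt{2v\ln m}$ |
| LSE, $\beta\le\beta_c$ | $(\ln m)/\beta+v\beta/2$ |
| LSE, $\beta\ge\beta_c$ | $\sqrt{2v\ln m}$ |
| Boltzmann | $\max\{\sqrt{2v\ln m},\,w/\beta\}$, where $we^w=(m-1)/e$ |

*Related works:* The comparison systems of [1] originate in [3]. Lee [4] refines them to treat positive and negative errors separately. Li et al. [5] determine the horizon dependence of Q-learning up to logarithmic factors, and Peng [6] sharpens the analysis using deterministic Bellman envelopes. Zhang et al. [7] show that the stationary bias of Q-learning on a fixed problem can be of order $\sqrt\alpha$. None of these results identifies a worst-case constant, which is needed to distinguish a sum of two errors from their maximum.

The Boltzmann operator is not non-expansive [8], and its noiseless error is bounded in [9], [10]. Song et al. [9] also prove that, in a single backup over equally good actions, its overestimation decreases as $\beta$ decreases.

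The LSE formula above is the free energy of a directed polymer on a tree [11], [12]. Its frozen value is the speed of a branching random walk [13]. These formulas are classical, and their role as exact error floors of learning algorithms is, to our knowledge, new.

*Contribution:* We prove finite-time upper bounds and matching lower bounds for the table, for a general class of noise laws. The main difficulty is the Boltzmann lower bound, because the operator is neither monotone nor convex. We show that its worst-case overestimation equals that of Q-learning for every $\beta>0$. Thus the one-step benefit found in [9] does not survive long horizons in the worst case. Our comparison argument also improves the logarithmic factors in the Q-learning bounds of [5], [6] under i.i.d. sampling.

## II. PRELIMINARIES

### A. Markov Decision Problem

A Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$ and a discount factor $\gamma\in[0,1)$. We write
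$$m=|\mathcal A|\ge2,\qquad N=|\mathcal S||\mathcal A|,\qquad \ell=\ln(2N),\qquad H=\frac1{1-\gamma}.$$
A pair $j=(s,a)$ produces an integrable random reward $r$ and a successor $s'\in\mathcal S\cup\{\dagger\}$, where $\dagger$ means termination. Expectation over this draw is denoted by $\mathbb E_j$. With $V^*(s)=\max_aQ^*(s,a)$ and $V^*(\dagger)=0$, the *Bellman noise*
$$\xi=r+\gamma V^*(s')-Q^*(j)$$
has mean zero.

An MDP is *acyclic* if its states can be ordered so that every transition leads to a later state or to $\dagger$. Every finite-horizon problem has this form once time is included in the state.

### B. Soft Q-learning

As in [1], the pairs $j_0,j_1,\dots$ are i.i.d. with an arbitrary distribution $d$, and each produces a fresh sample $(r_k,s_k')$. Only the sampled entry is updated:
$$Q_{k+1}(j_k)=(1-\alpha)Q_k(j_k)+\alpha\big(r_k+\gamma V_k(s_k')\big).$$
Here $V_k(s)=h(Q_k(s,\cdot))$ and $V_k(\dagger)=0$. The operator $h$ is the maximum or one of
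$$h^\beta_{LSE}(x)=\frac1\beta\ln\sum_ae^{\beta x_a},\qquad h^\beta_{Boltz}(x)=\frac{\sum_ax_ae^{\beta x_a}}{\sum_ae^{\beta x_a}}.$$
We set $h^\infty_{LSE}=\max$ and $e_k=Q_k-Q^*$.

**Lemma 2.1.** *Let $w>0$ solve $we^w=(m-1)/e$. Set $(b,c)=(\infty,0)$ for the maximum, $(\beta,0)$ for LSE, and $(\infty,w/\beta)$ for Boltzmann. Each operator has the following properties.*

- *(H1) $\max_ax_a-c\le h(x)\le h^b_{LSE}(x)$.*
- *(H2) $h$ is Lipschitz, and $h(x+t\mathbf 1)=h(x)+t$.*
- *(H3) $h(x)\ge\min_ax_a$. For each $\varepsilon>0$, there is $G>0$ such that $h(x)\ge x_a-\varepsilon$ whenever $x_a$ exceeds every other entry by at least $G$.*

*Moreover, $h^\beta_{Boltz}(0,-g,\dots,-g)=-w/\beta$ for $g=(1+w)/\beta$.*

The proof is in the Appendix. The constant $w\le\ln m$ is familiar from logit pricing [14].

### C. Assumptions and Definitions

Fix a symmetric, nonconstant *reference noise* $\zeta$ such that
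$$\psi(t):=\ln\mathbb Ee^{t\zeta}\le\sigma^2t^2/2\qquad\text{for all }t\in\mathbb R.$$

**Assumption 2.1.**

1. The step size $\alpha\in(0,1)$ is constant, $Q_0$ is deterministic, and $d_{\min}:=\min_jd(j)>0$.
2. The MDP is *admissible*, meaning that $\ln\mathbb E_je^{t\xi}\le\psi(t)$ for all $j$ and $t$.

If $\zeta\sim\mathcal N(0,\sigma^2)$, admissibility means that the Bellman noise is $\sigma$-sub-Gaussian. If $\zeta=\pm\sigma$ with equal probabilities, every MDP with $|\xi|\le\sigma$ is admissible.

**Definition 2.1.** Let $\lambda_i=\alpha(1-\alpha)^i$, and let $\zeta_0,\zeta_1,\dots$ be independent copies of $\zeta$. Define
$$Z=\sum_{i\ge0}\lambda_i\zeta_i,\qquad \Lambda(\theta)=\ln\mathbb Ee^{\theta Z}=\sum_{i\ge0}\psi(\lambda_i\theta),$$
$$F(\beta)=\inf_{0<\theta\le\beta}\frac{\ln m+\Lambda(\theta)}\theta,\qquad F_*=\inf_{\beta>0}F(\beta).$$

**Lemma 2.2.** *The function $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. Let $\beta_c$ solve $I(\beta_c)=\ln m$. The infimum defining $F(\beta)$ is attained only at $\min\{\beta,\beta_c\}$, and $F_*=\Lambda'(\beta_c)$.*

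The proof is in the Appendix.

**Definition 2.2.** With $\alpha,m,\zeta$ and $h$ fixed, the *error floor* is
$$\lim_{\gamma\uparrow1}\ (1-\gamma)\,\sup\ \limsup_{k\to\infty}\mathbb E\|e_k\|_\infty.$$
The supremum runs over all acyclic admissible MDPs with $N\le H^2$, all $d$ and all $Q_0$. The *overestimation floor* is defined in the same way, with $\max_j\mathbb Ee_k(j)$ in place of $\mathbb E\|e_k\|_\infty$.

Some cap on $N$ is needed, because the norm selects the most extreme of $N$ random errors. Our proofs give the same limits for any cap that is superlinear and subexponential in $H$.

## III. COMPARISON SYSTEMS FOR SOFT Q-LEARNING

In this section, $h$ is any of the three operators.

### A. Upper and Lower Comparison Systems

We compare exponential moments of the iterates. Conditionally on the whole schedule $(j_k)_{k\ge0}$, the samples are independent. For $\theta>0$, define
$$M_\theta(X)=\theta^{-1}\ln\mathbb E\big[e^{\theta X}\mid (j_k)_{k\ge0}\big].$$
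For nonnegative weights with $\sum_ip_i\le1$, Hölder's inequality gives
$$M_\theta\Big(\sum_ip_iX_i\Big)\le\sum_ip_iM_\theta(X_i).\tag{1}$$
For $\theta\le b$, (H1) gives $e^{\theta h(x)}\le\sum_ae^{\theta x_a}$, and hence
$$M_\theta(V_k(s))\le\max_aM_\theta(Q_k(s,a))+\frac{\ln m}\theta.\tag{2}$$

The initial error is carried by the noiseless switching system
$$u_0=\|e_0\|_\infty\mathbf 1,\qquad u_{k+1}(j_k)=(1-\alpha)u_k(j_k)+\alpha\gamma\|u_k\|_\infty,$$
in which the other entries stay unchanged. This system depends only on the schedule.

**Lemma 3.1.** *With $\tau=\lceil(2/\alpha+8\ell)/d_{\min}\rceil$,*
$$\mathbb E\|u_k\|_\infty\le T_k:=\|e_0\|_\infty\Big(1-\frac1{4H}\Big)^{\lfloor k/\tau\rfloor}.$$

The proof is in the Appendix. For a deterministic table $q$, write $V_q(s)=\max_aq(s,a)$ and $V_q(\dagger)=0$.

**Proposition 3.1.** *Let $\theta>0$ and $\lambda=\alpha\theta$.*

1. *Suppose that $\theta\le b$, $q\ge Q^*$, and $\mathbb E_je^{\lambda(r+\gamma V_q(s'))}\le e^{\lambda q(j)}$ for all $j$. Then, for all $k$ and $j$,*
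$$M_\theta(Q_k(j))\le q(j)+H\frac{\ln m}\theta+u_k(j).$$
2. *Suppose that $q\le Q^*$ and $\mathbb E_je^{-\lambda(r+\gamma V_q(s'))}\le e^{-\lambda q(j)}$ for all $j$. Then, for all $k$ and $j$,*
$$M_\theta(-Q_k(j))\le-q(j)+Hc+u_k(j).$$

*Proof.* Both claims hold at $k=0$. Assume the first at time $k$, and put $K=H(\ln m)/\theta$. By (2), for every $s'$ including $\dagger$,
$$M_\theta(V_k(s'))\le V_q(s')+K+K/H+\|u_k\|_\infty.$$
Let $j=j_k$. Fix the new sample, apply (1) to the earlier samples, and then average over the new sample. This yields
$$M_\theta(Q_{k+1}(j))\le(1-\alpha)\big(q(j)+K+u_k(j)\big)+\alpha q(j)+\alpha\gamma\big(K+K/H+\|u_k\|_\infty\big).$$
Since $\gamma(K+K/H)\le K$, the induction closes.

For the second claim, use $-V_k(s')\le-Q_k(s',a)+c$ with $a$ maximizing $q(s',\cdot)$. The same computation applies with the signs reversed and $K=Hc$. ∎

Without cycles, a pair's own noise never returns to its target. This independence gives a sharper bound.

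**Proposition 3.2.** *Suppose that the MDP is acyclic and $0<\theta\le b$. Then, for all $k$ and $j$,*
$$M_\theta(e_k(j))\le u_k(j)+B,\qquad B:=H\,\frac{\ln m+\Lambda(\theta)}\theta.$$

*Proof.* The claim holds at $k=0$. Assume it at all times $t<k$, and put $\Delta_t=V_t-V^*$. By (2),
$$M_\theta(\Delta_t(s'))\le\|u_t\|_\infty+B+(\ln m)/\theta.$$
Let $t_0>\dots>t_{n-1}$ be the times before $k$ at which $j=(s,a)$ is updated. Then
$$e_k(j)=(1-\alpha)^ne_0(j)+\sum_{i<n}\lambda_i\big(\xi_{t_i}+\gamma\Delta_{t_i}(s'_{t_i})\big),$$
$$u_k(j)=(1-\alpha)^nu_0(j)+\gamma\sum_{i<n}\lambda_i\|u_{t_i}\|_\infty.$$
For states $s'$ later than $s$, the variables $\Delta_t(s')$ depend only on samples drawn at states later than $s$. Given the schedule, they are therefore independent of all samples drawn at $j$.

Fix the samples drawn at $j$, apply (1) to the $\Delta$ terms, and then average over the fixed samples. Since $\psi\ge0$,
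$$M_\theta(e_k(j))\le u_k(j)+\gamma\Big(B+\frac{\ln m}\theta\Big)+\frac1\theta\sum_{i<n}\psi(\lambda_i\theta)\le u_k(j)+B.\qquad∎$$

### B. Finite-Time Error Bounds

**Theorem 3.1.** *For an acyclic admissible MDP, every $k\ge0$, and every finite $\theta\in(0,b]$,*
$$\mathbb E\|e_k\|_\infty\le H\max\Big\{\frac{\ln m+\Lambda(\theta)}\theta,\ c\Big\}+\frac\ell\theta+\sigma\sqrt{2\alpha H\ell}+T_k,\tag{3}$$
$$\max_j\mathbb Ee_k(j)\le H\,\frac{\ln m+\Lambda(\theta)}\theta+T_k.\tag{4}$$
*For an arbitrary admissible MDP, both bounds hold with $\alpha\sigma^2\theta^2/2$ in place of $\Lambda(\theta)$.*

*Proof.* By admissibility, the tables $q=Q^*\pm(H\alpha\theta\sigma^2/2)\mathbf 1$ satisfy the two hypotheses of Proposition 3.1. Its first part therefore gives the conclusion of Proposition 3.2 for arbitrary MDPs, with the stated replacement of $\Lambda$. Its second part gives
$$M_\eta(-e_k(j))\le u_k(j)+Hc+H\alpha\eta\sigma^2/2\qquad\text{for every }\eta>0.$$
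Bound (4) follows from Jensen's inequality and Lemma 3.1.

For (3), note that if $N$ variables satisfy $M_\theta(X_j)\le0$, then Jensen's inequality gives
$$\mathbb E(\max_jX_j)^+\le\theta^{-1}\ln(N+1)\le\ell/\theta.$$
Apply this to $e_k(j)$ and to $-e_k(j)$, after subtracting their respective bounds. We obtain
$$\mathbb E\|e_k\|_\infty\le T_k+\max\{B,Hc\}+\frac\ell\theta+\frac{H\alpha\eta\sigma^2}2+\frac\ell\eta.$$
Minimizing over $\eta$ proves (3). ∎

With bounded rewards, $\sigma$ can be of order $H$. A different choice of $q$ handles this case.

**Theorem 3.2.** *Consider any MDP with $|r|\le1$. Put $L=H\ln m+\ell$, and suppose that $\alpha L\le1/25$. Then both soft algorithms, and Q-learning with $\beta=\infty$, satisfy*
$$\mathbb E\|e_k\|_\infty\le2H\sqrt{\alpha L}+L/\beta+T_k.$$

The proof is in the Appendix. Unlike the bounds of [1], the persistent terms contain neither $d$ nor a power of $N$.

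For $\|Q_0\|_\infty\le H$ and $\varepsilon\le1$, take $\alpha=\varepsilon^2/(36H^2L)$ and $\beta\ge3L/\varepsilon$. The expected error is then at most $\varepsilon$ after
$$O\Big(\frac{H^4\ln m+H^3\ln N}{d_{\min}\,\varepsilon^2}\,\ln\frac{2H}\varepsilon\Big)$$
steps. In [6], the $H^4$ term carries the square of a logarithm involving $N$, $1/d_{\min}$ and the running time. That result, however, holds with high probability and covers Markovian sampling.

### C. Tree System

For the lower bounds, put independent copies of $Z$ on the edges of a complete $m$-ary tree of height $n$. Give the leaves the value $0$. A node $x$ with children $x^1,\dots,x^m$, reached along edges with weights $Z^1,\dots,Z^m$, receives the value
$$Y(x)=h\big(Z^1+Y(x^1),\dots,Z^m+Y(x^m)\big).\tag{5}$$
Let $Y_n$ be the value at the root. Soft Q-learning reproduces this system when deeper states are updated much less often than shallower ones.

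**Proposition 3.3.** *Suppose that $0<f\le\limsup_n\mathbb EY_n/n$. For every $\varepsilon>0$, there is a constant $C$ with the following property. Whenever $H\ge C$, there are an acyclic admissible MDP with $N\le CH$, a distribution with $d_{\min}\ge H^{-C}$, and a pair $j$ such that*
$$\liminf_{k\to\infty}\mathbb Ee_k(j)\ge(f-\varepsilon)H$$
*for every $Q_0$.*

The proof is in the Appendix. It remains to find how fast $\mathbb EY_n$ grows for each operator.

## IV. ERROR FLOOR OF LSE SOFT Q-LEARNING

### A. Tree System of LSE Soft Q-learning

The following bound is classical [11], [12]. We include a short proof, which uses a correlation inequality as in [15].

**Proposition 4.1.** *For $h=h^\beta_{LSE}$, we have $\limsup_n\mathbb EY_n/n\ge F(\beta)$.*

*Proof.* Let $S(x)$ be the sum of the weights between the root and a leaf $x$, and put $W(t)=\sum_xe^{tS(x)}$. Then
$$Y_n=\beta^{-1}\ln W(\beta)\ge\max_xS(x).$$
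Proposition 5.1 below, whose proof does not use this section, applies to $h=\max$ and gives
$$\limsup_n\frac1n\mathbb E\max_xS(x)\ge F_*.\tag{6}$$
This settles the case $\beta\ge\beta_c$.

Now put $\Phi_n(t)=\mathbb E\ln W(t)$ for $t>0$. Fix a leaf $x$ and an edge on its path, with weight $Z$. Given the other weights, $e^{tS(x)}/W(t)=e^{tZ}g(Z)$ for a nonincreasing function $g$. Under the law tilted by $e^{tZ}$, the variable $Z$ has mean $\Lambda'(t)$ and nonpositive covariance with $g(Z)$. Hence
$$\mathbb E\big[Ze^{tS(x)}/W(t)\big]\le\Lambda'(t)\,\mathbb E\big[e^{tS(x)}/W(t)\big].$$
Summing over the edges of the path and over the leaves gives $\Phi_n'(t)\le n\Lambda'(t)$. For $\beta<\beta_c$, integration yields
$$\beta\,\mathbb EY_n=\Phi_n(\beta)\ge\beta_c\,\mathbb E\max_xS(x)-n\Lambda(\beta_c)+n\Lambda(\beta).$$
The claim follows from (6) and the identity $\beta_cF_*-\Lambda(\beta_c)=\ln m$. ∎

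### B. Exact Floor of LSE Soft Q-learning

**Theorem 4.1.** *For every $\beta>0$, the error floor and the overestimation floor of LSE soft Q-learning both equal $F(\beta)$. For Q-learning, both equal $F_*$.*

*Proof.* Use Theorem 3.1 with $c=0$ and $\theta=\min\{b,\beta_c\}$. The term $T_k$ vanishes as $k\to\infty$, and the second and third terms of (3) are $o(H)$ when $N\le H^2$. This gives the upper bounds. Proposition 3.3 gives the lower bounds, using Proposition 4.1 for LSE and (6) for Q-learning. ∎

The floor decreases strictly until $\beta=\beta_c$ and is constant afterwards. Without noise, the LSE operator can lose $(\ln m)/\beta$ at every step of the horizon. With noise and $\beta\ge\beta_c$, this term disappears entirely from the worst-case floor.

## V. ERROR FLOOR OF BOLTZMANN SOFT Q-LEARNING

### A. Tree System of Boltzmann Soft Q-learning

For the Boltzmann operator, (5) has no representation as a sum over paths. At high temperature, the operator averages typical errors and appears to suppress them. However, an error far above its competitors passes through almost unchanged. We show that these rare errors determine the growth rate, as the leading edge does for a pulled front [16].

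**Proposition 5.1.** *If $h$ satisfies (H1) and (H3), then $\limsup_n\mathbb EY_n/n\ge F_*$.*

*Proof.* **Step 1: Constants.** Fix $\theta\in(0,\beta_c)$ and put $\mu=\Lambda'(\theta)>0$. Choose $\varepsilon\in(0,\mu/3)$ with $I(\theta)+\theta\varepsilon<\ln m$. Then choose $\delta\in(0,1)$ so small that
$$\chi:=m(1-\delta)^{2(m-1)}e^{-I(\theta)-\theta\varepsilon}>1.$$
Take $G$ from (H3), and take $z>0$ with $\mathbb P(Z\le z)\ge1-\delta$. Let $y_n$ be a quantile satisfying
$$\mathbb P(Y_n\le y_n)\ge1-\delta,\qquad\mathbb P(Y_n\ge y_n)\ge\delta.$$

Under the tilted law with density $e^{\theta Z-\Lambda(\theta)}$, the mean of $Z$ is $\mu$. In particular, $\mathbb P(Z\ge\mu)>0$. Let $S_i$ denote the partial sums of independent copies of $Z$. By the strong law of large numbers, there is $C_0$ such that
$$|S_i-i\mu|\le C_0+i\varepsilon\quad\text{for all }i$$
with tilted probability at least $1/2$. Undoing the tilt gives
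$$\mathbb P\big(S_i\ge i(\mu-\varepsilon)-C_0\text{ for all }i\le n\big)\ge\tfrac12e^{-\theta C_0}e^{-n(I(\theta)+\theta\varepsilon)}.\tag{7}$$

**Step 2: Growth of the quantiles.** We claim that
$$\limsup_ny_n/n\ge\mu-3\varepsilon.\tag{8}$$
Suppose otherwise. Then $y_n-n(\mu-3\varepsilon)$ tends to $-\infty$, so it attains its maximum at some $n_0$. Writing $y=y_{n_0}$, we have
$$y_{n_0+i}\le y+i(\mu-3\varepsilon)\quad\text{for all }i\ge0.\tag{9}$$

Choose an integer $K$ with $3K\varepsilon\ge C_0+z+G$. Then
$$p:=\mathbb P(Y_{n_0+K}\ge y+K\mu)>0.$$
Indeed, since $h\ge\min$, it suffices that all nodes at height $n_0$ have values at least $y$ and that all edges above them have weights at least $\mu$.

Now consider a tree of height $n_0+K+n$. Take any of its $m^n$ nodes $x_0$ at height $n_0+K$, and let $x_0,x_1,\dots,x_n$ be the path up to the root. Let $S_i$ be the sum of the first $i$ weights on this path. Define $E(x_0)$ as the event that the following three conditions hold.

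- The starting value satisfies $Y(x_0)\ge y+K\mu$.
- The sums $S_i$ satisfy the event in (7).
- For $1\le i\le n$, every child of $x_i$ other than $x_{i-1}$ has value at most $y_{n_0+K+i-1}$, and its edge to $x_i$ has weight at most $z$.

These conditions involve disjoint sets of edges, so
$$\mathbb P(E(x_0))\ge\tfrac12pe^{-\theta C_0}(\chi/m)^n.\tag{10}$$

On $E(x_0)$, we show by induction that
$$Y(x_i)\ge y+K\mu+S_i-i\varepsilon.$$
This holds for $i=0$. If it holds for $i-1$, the argument of $h$ at $x_i$ coming from $x_{i-1}$ is at least
$$y+K\mu+S_i-(i-1)\varepsilon\ \ge\ y+K\mu+i(\mu-2\varepsilon)-C_0.$$
By (9), every other argument is at most $y+(K+i)(\mu-3\varepsilon)+z$. The first argument thus leads by at least $3K\varepsilon-C_0-z\ge G$, and (H3) completes the induction.

In particular, on $E(x_0)$, a descent from the root that always follows the largest argument of $h$ reaches $x_0$ without meeting a tie. The $m^n$ events $E(x_0)$ are therefore **disjoint**. Summing (10) gives
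$$1\ge\tfrac12pe^{-\theta C_0}\chi^n\qquad\text{for every }n.$$
This contradicts $\chi>1$ and proves (8).

**Step 3: Growth of the means.** Fix an integer $J$ and put $R=m^J$. In a tree of height $n+J$, select a node of largest value at height $n$. The weights above that height are centered and independent of this selection. Applying (H1) along the path to the root gives
$$\mathbb EY_{n+J}\ge\mathbb E\max_{i\le R}Y_n^{(i)}-Jc,$$
where the $Y_n^{(i)}$ are independent copies of $Y_n$.

Applying (H1) along a fixed path shows that the negative part of $Y_n$ satisfies $\mathbb EY_n^-\le n(c+\mathbb E|Z|)$. Suppose that $y_n\ge0$. The negative part of the maximum is at most $(Y_n^{(1)})^-$, and it vanishes unless the other $R-1$ copies are all below $y_n$. Consequently,
$$\mathbb E\max_{i\le R}Y_n^{(i)}\ge\big(1-(1-\delta)^R\big)y_n-(1-\delta)^{R-1}n(c+\mathbb E|Z|).$$
Use (8), and then let $J\to\infty$. This gives $\limsup_n\mathbb EY_n/n\ge\mu-3\varepsilon$. Finally, let $\varepsilon\downarrow0$ and $\theta\uparrow\beta_c$, so that $\mu\to F_*$. ∎

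### B. Exact Floor of Boltzmann Soft Q-learning

**Theorem 5.1.** *For every $\beta>0$, Boltzmann soft Q-learning has overestimation floor $F_*$ and error floor*
$$\max\{F_*,\ w/\beta\}.$$

*Proof.* Theorem 3.1 with $\theta=\beta_c$ and $c=w/\beta$ gives both upper bounds. Propositions 3.3 and 5.1 show that both floors are at least $F_*$.

For the remaining bound, take a chain of $J=\lfloor H^2/m\rfloor$ states. Every action leads to the next state, and the last state leads to $\dagger$. One action has reward $0$ and the others have reward $-(1+w)/\beta$. This MDP is noiseless, hence admissible, and $V^*=0$.

Every pair is sampled infinitely often almost surely. By backward induction and Lemma 2.1, the iterates converge, and $V_k$ at a state with $i$ remaining steps tends to $-(w/\beta)H(1-\gamma^i)$. The error at the first state thus tends to
$$-\gamma(w/\beta)H(1-\gamma^{J-1}).$$
Fatou's lemma, followed by $\gamma\uparrow1$, shows that the error floor is at least $w/\beta$. ∎

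The temperature controls only the underestimation $w/\beta$. For every $\beta\ge w/F_*$, the error floor is exactly that of Q-learning, and no temperature gives a smaller floor.

## VI. EXPLICIT RESULTS FOR SUB-GAUSSIAN NOISE

For $\zeta\sim\mathcal N(0,\sigma^2)$, we have $\Lambda(\theta)=v\theta^2/2$. Theorems 4.1 and 5.1 then give the table in Section I.

**Corollary 6.1.** *For this reference noise, allow cycles in Definition 2.2. The lower and upper limits as $\gamma\uparrow1$ then lie between the acyclic floor and $\sqrt{2-\alpha}$ times that floor.*

*Proof.* Enlarging the class preserves the lower bounds. For the upper bounds, apply the last statement of Theorem 3.1 at $\theta'=\theta/\sqrt{2-\alpha}$, and note that
$$\frac{\ln m}{\theta'}+\frac{\alpha\sigma^2\theta'}2=\sqrt{2-\alpha}\,\Big(\frac{\ln m}\theta+\frac{v\theta}2\Big).\qquad∎$$

As an illustration, take $m=2$ and $\alpha=0.001$, as in the experiments of [1], and let $\sigma=1$. Then $F_*\approx0.0263$ and $w\approx0.278$. The acyclic LSE floor is constant for $\beta\ge\beta_c\approx52.6$, and the acyclic Boltzmann floor is constant for $\beta\ge w/F_*\approx10.6$.

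## VII. CONCLUSION

We have determined how noise and softening combine in the worst-case error of soft Q-learning on acyclic problems. Beyond a finite inverse temperature, both soft algorithms have exactly the error floor of Q-learning. The Boltzmann operator has the same overestimation floor as Q-learning at every temperature.

Three questions remain open. For MDPs with cycles, we have not closed the gap in Corollary 6.1. The lower bounds use random rewards and nonuniform sampling, so the exact floors under uniform sampling may be smaller. Finally, Proposition 5.1 does not say how long the horizon must be before the Boltzmann operator loses its advantage.

## APPENDIX

### A. Proof of Lemma 2.1

The maximum and the LSE operator dominate the maximum, commute with shifts, and are $1$-Lipschitz in the sup norm. This gives all three properties for them.

The Boltzmann operator commutes with shifts and is a weighted average of its arguments. Fix a maximizing action, and put $t_a=\beta(\max x-x_a)$ for the other $m-1$ actions. Then
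$$\beta(\max x-h(x))=\frac{\sum_at_ae^{-t_a}}{1+\sum_ae^{-t_a}}.$$
This ratio is at most $w$, because
$$\sum_a(t_a-w)e^{-t_a}\le(m-1)e^{-1-w}=w,$$
with equality when every $t_a=1+w$. The ratio also tends to zero as $\min_at_a\to\infty$, which gives (H3).

Finally, let $p_a$ be the softmax weights. Then $\partial_ah=p_a(1+\beta(x_a-h))$, and $|x_a-h|\le(\max x-x_a)+(\max x-h)$. Hence $\sum_a|\partial_ah|\le1+2w$. ∎

### B. Proof of Lemma 2.2

We have $I(0)=0$ and $I'(\theta)=\theta\Lambda''(\theta)>0$ for $\theta>0$. Likewise, $I_\psi(t)=t\psi'(t)-\psi(t)$ is positive and increasing for $t>0$. Therefore
$$I(\theta)=\sum_iI_\psi(\lambda_i\theta)\ge I_\psi(1)\,\#\{i:\lambda_i\theta\ge1\}\longrightarrow\infty.$$
The derivative of $(\ln m+\Lambda(\theta))/\theta$ equals $(I(\theta)-\ln m)/\theta^2$, which gives the remaining claims. ∎

### C. Proof of Lemma 3.1

The vectors $u_k$ are nonnegative, and their norms do not increase. Divide time into epochs of length $\tau$. Call an epoch *good* if it samples every pair at least $1/\alpha$ times.

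Each visit count is binomial with mean at least $2/\alpha+8\ell$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\ell}=1/(2N)$. Thus the epochs are good independently, each with probability at least $1/2$.

If a good epoch starts with norm $U$, every entry ends at most at
$$\gamma U+(1-\alpha)^{1/\alpha}(1-\gamma)U\le\Big(1-\frac1{2H}\Big)U.$$
Each epoch therefore multiplies the expected norm by at most $1-1/(4H)$. ∎

### D. Proof of Theorem 3.2

We use an exponential-moment version of the quadratic variance certificate in [6]. Set
$$\theta=\min\Big\{b,\sqrt{L/(\alpha H^2)}\Big\},\qquad\lambda=\alpha\theta\le\frac1{5H},\qquad\varphi(x)=x+\lambda(H^2-x^2).$$
On $[-H,H]$, the function $\varphi$ is increasing and satisfies $x\le\varphi(x)\le x+\lambda H^2$. Moreover, $e^{\lambda\varphi}$ is concave there, because
$$\lambda(\varphi')^2+\varphi''\le\lambda\big((7/5)^2-2\big)<0.$$

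Let $U=r+\gamma V^*(s')\in[-H,H]$. Convexity of the square gives $U^2\le H+\gamma V^*(s')^2$. Since $H+\gamma H^2=H^2$, it follows that
$$\pm r+\gamma\varphi(\pm V^*(s'))\le\varphi(\pm U).$$
Jensen's inequality gives $\mathbb E_je^{\lambda\varphi(\pm U)}\le e^{\lambda\varphi(\pm Q^*(j))}$.

For $q=\pm\varphi(\pm Q^*)$, we have $\pm V_q\le\varphi(\pm V^*)$, including at $\dagger$. These two tables therefore satisfy the respective hypotheses of Proposition 3.1, whose proof does not use admissibility. Hence
$$M_\theta(\pm e_k(j))\le\lambda H^2+H(\ln m)/\theta+Hc+\|u_k\|_\infty.$$
Taking the maximum of these $2N$ variables adds at most $\ell/\theta$ in expectation. Thus
$$\mathbb E\|e_k\|_\infty\le\alpha\theta H^2+\frac L\theta+Hc+T_k\le2H\sqrt{\alpha L}+\frac Lb+Hc+T_k.$$
For each operator, $L/b+Hc\le L/\beta$. ∎

### E. Proof of Proposition 3.3

We may assume that $\varepsilon<f$. Fix $n$ such that
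$$\frac{(\mathbb EY_n-c-1)(1-e^{-n-1})}{n+1}\ge f-\frac\varepsilon2.\tag{11}$$
Below, $C$ denotes constants that may depend on $n,m,\alpha,h,\sigma$ and $\zeta$, but not on $\gamma$.

**Construction.** A *block* is a complete $m$-ary tree of states at depths $0,\dots,n-1$, followed by one *gate* state at depth $n$. Actions lead deterministically to the corresponding children, and all actions at depth $n-1$ lead to the gate.

Use $J=\lceil H\rceil$ blocks, with roots $o_1,\dots,o_J$ and gates $g_1,\dots,g_J$. Add an initial gate $g_0$, also assigned depth $n$. Every action at $g_i$ leads to $o_{i+1}$, where $o_{J+1}=\dagger$.

All rewards have the law of $\zeta$. Thus $Q^*=0$, the MDP is acyclic and admissible, and $N\le CH$. Let $d(s,a)$ be proportional to $H^{-2\,\mathrm{depth}(s)}$, so that $d_{\min}\ge H^{-2n}/N$. Theorem 3.1 gives
$$\limsup_k\mathbb E\|Q_k\|_\infty\le CH.\tag{12}$$

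**Tracking one edge.** Let the $Z_0(j)$ be independent copies of $Z$, independent of the learning process. Update only the sampled entry, by
$$Z_{k+1}(j_k)=(1-\alpha)Z_k(j_k)+\alpha r_k.$$
This update preserves the law of $Z$. Hence, at each time $k$, the variables $Z_k(j)$ are independent copies of $Z$.

For a non-gate pair $j$ with successor $s^+$, define
$$D_k(j)=Q_k(j)-Z_k(j)-\gamma V_k(s^+).$$
An update of $j$ multiplies $D_k(j)$ by $1-\alpha$. An update at $s^+$ occurs with probability $mH^{-2}d(j)$. By (H1) and (H2), it changes $D_k(j)$ by at most $C(1+|r_k|+\|Q_k\|_\infty)$. No other update changes $D_k(j)$.

Since $j_k$ is independent of the past,
$$\mathbb E|D_{k+1}(j)|\le(1-\alpha d(j))\,\mathbb E|D_k(j)|+CH^{-2}d(j)\big(1+\mathbb E\|Q_k\|_\infty\big).$$
Together with (12), this yields $\limsup_k\mathbb E|D_k(j)|\le C/H$.

**Tracking one block.** Within a block with gate $g$, let $\widehat Y_k$ solve (5) with weights $Z_k$ and $\widehat Y_k(g)=0$. Its root value has the law of $Y_n$, and $\mathbb E|\widehat Y_k(s)|\le C$ throughout the block.

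For a state $s$ lying $i$ steps above $g$, put
$$R_k(s)=V_k(s)-\widehat Y_k(s)-\gamma^iV_k(g),$$
so that $R_k(g)=0$. If action $a$ leads from $s$ to $s_a$, then
$$Q_k(s,a)=\big[Z_k(s,a)+\widehat Y_k(s_a)+\gamma^iV_k(g)\big]+D_k(s,a)+\gamma R_k(s_a)-\widehat Y_k(s_a)/H.$$
By (H2),
$$|R_k(s)|\le C\sum_a\big(|D_k(s,a)|+|R_k(s_a)|+|\widehat Y_k(s_a)|/H\big).$$
Induction over the $n$ levels gives
$$\limsup_k\mathbb E|R_k(s)|\le C/H.\tag{13}$$

**Adding the blocks.** Let $A_i=\liminf_k\mathbb EV_k(o_i)$, which is finite by (12), and note that $A_{J+1}=0$. For a gate pair $j=(g_i,a)$,
$$\mathbb EQ_{k+1}(j)=(1-\alpha d(j))\,\mathbb EQ_k(j)+\alpha d(j)\gamma\,\mathbb EV_k(o_{i+1}).$$
Thus $\liminf_k\mathbb EQ_k(g_i,a)\ge\gamma A_{i+1}$. Combining this with (H1) and (13), for large $H$ we obtain
$$A_i\ge\mathbb EY_n-c-1+\gamma^{n+1}A_{i+1}.$$

We have $1-\gamma^{n+1}\le(n+1)/H$ and $\gamma^{(n+1)J}\le e^{-n-1}$. Summing the recursion and using (11) therefore gives $A_1\ge(f-\varepsilon/2)H$. For large $H$, we conclude that
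$$\liminf_k\mathbb Ee_k(g_0,a)\ge\gamma A_1\ge(f-\varepsilon)H.\qquad∎$$
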